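# Single-Shot Subset Selection Competes with Active Learning in Every Metric Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Subset selection asks which points of a large pool to label, given only the embeddings and margins of a seed model. Known combinations of margin sampling and $k$-center approximate a chosen objective, and leave open how good the subset is for learning. We compare instead with the classification error of the best fully adaptive learner on the same pool. The labels may follow any law under which points of large margin are rarely misclassified and nearby points rarely disagree. If $k$ adaptive queries guarantee error $\alpha$, then a simple rule that reads no labels selects $O(k\log(2/\alpha)\sqrt{\log 2k})$ points from which error $O(\alpha)$ is achievable. This holds for every Euclidean embedding, with constants independent of the dimension, the pool size and the number of classes. In general metrics, $\log n$ replaces the square root. We also determine the worth of adaptivity: $O(k\log(2/\alpha))$ single-shot labels suffice in every metric space, and this is tight.

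## 1 Introduction

Labels are often the most expensive part of a training set, and annotators are most easily hired for one large job. A common procedure therefore trains a seed model, uses it to choose one subset of the unlabeled pool, and labels that subset all at once.

Two selection rules are in wide use. Margin sampling [RS06] takes the points on which the seed model is least sure. The $k$-center rule [SS18] takes points that cover the pool in the embedding space. Sener and Savarese asked for a principled way to use both signals. Ramalingam, Awasthi and Kumar [RAK23] proposed minimizing the covering radius plus a multiple of the total margin, and gave a 3-approximation. Their guarantee concerns that objective, and the evidence that the subsets give accurate classifiers is experimental. We study the underlying question: which combination is best for learning, and how much is lost by selecting only once?

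The difficulty is that no clustering cost determines the achievable error. In high dimension, a few labels can predict points that are far from all of them. Our proof therefore never computes the optimal error. It shows that a label law which defeats our subset can be turned into one which defeats every adaptive learner.

Suppose that some adaptive learner guarantees error $\alpha$ with $k$ queries on a given pool. Our contributions are as follows.

- We give a polynomial-time selection rule whose subset supports error $O(\alpha)$ with $O(k\Lambda\log(2/\alpha))$ labels. Here $\Lambda=O(\sqrt{\log 2k})$ in Euclidean space and $\Lambda=O(\log n)$ always. One ordering of the pool serves all budgets.
- We give a parallel version that only scores points and samples them.
- We prove that the best single-shot learner needs only $O(k\log(2/\alpha))$ labels in any metric, and we prove a matching lower bound.
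- We show that margin sampling, $k$-center and the objective of [RAK23] can need $\Omega(1/\alpha)$ labels when $k=1$. Every deterministic rule can need a number of labels doubly exponential in $k$.

## 2 Previous Work

**Uncertainty and diversity.** Besides [RAK23], BADGE [AZK+20] and uncertainty herding [BOS24] combine the two signals. Under Lipschitz or Hölder assumptions, [SS18] and [ACH+24] bound the effect of subsampling by a clustering cost, and [Kho26] certifies labels near the selected points. To our knowledge, no selection rule was known to be near-optimal in classification error on every metric space.

**Active learning.** Minimax rates are known for smooth problems in fixed dimension [CWN05, CN08]. Upper bounds are known under probabilistic Lipschitzness [UWB13], a relative of our assumption, and in general metrics [KSU16]. The closest instance-wise result we know is the optimal placement of queries on a tree under a cut-size assumption [CGVZ10]. Classical theorems that adaptivity does not help concern deterministic algorithms for linear problems [Nov96]. A learner making $k$ binary queries has at most $2^k$ outputs [KMT93], so a uniform sample imitates it with $O(k/\alpha)$ labels. We use this observation, and reduce the dependence on $1/\alpha$ to a logarithm.

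**Clustering.** Our radii are a capped variant of those of Mettu and Plaxton [MP03], and our greedy step follows [Ple87, MP03]. Sampling in proportion to such radii is used for facility location in [CGJ+24]. Our analysis also borrows two general ideas: amplification by independent copies, as in XOR lemmas, and gluing scales with cutoff functions, as in metric embeddings.

## 3 Preliminaries and notations

The pool $V$ has $n$ points, and the labels lie in $\mathbb Z_L$ with $L\ge2$.

**Seed model.** The seed model gives each $v\in V$ a probability vector $p_v$ and a top label $\hat y_v$. The margin $w(v)$ is the difference between the two largest entries of $p_v$. The *uncertainty* is $u(v)=2(1-w(v))$.

**Distances.** Let $d$ be a pseudometric on $V$, for example a multiple of the Euclidean distance between normalized embeddings. We write $B(v,t)$ for the closed ball, and $d_i(v)$ for the $i$-th smallest distance from $v$ to a point of $V$, so $d_1(v)=0$. *Lipschitz* means 1-Lipschitz with respect to $d$.

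**Label laws.** The true labeling $y\in\mathbb Z_L^V$ is drawn from an unknown law. Let $\mathcal P$ be the polytope of all laws such that, for all $v,v'$,
$$\Pr[y_v\ne\hat y_v]\le u(v),\qquad \Pr[y_v\ne y_{v'}]\le d(v,v').\tag{1}$$
The first inequality is the premise of margin sampling, and the second is the premise of coverage. No independence is assumed.

Throughout, we assume that $u:V\to[0,2]$ is Lipschitz and that some law $P_0$ satisfies (1) with both right sides halved. We use nothing else about the seed model.

Both conditions hold if $d(v,v')\ge2\|p_v-p_{v'}\|_1$, which is a choice of scale when the classification head is Lipschitz. Indeed, $|w(v)-w(v')|\le\|p_v-p_{v'}\|_1$. Also, the rounding of [KT02] gives a law with marginals $p_v$ and $\Pr[y_v\ne y_{v'}]\le\|p_v-p_{v'}\|_1$. Under it, $\Pr[y_v\neq \hat y_v]\le 1-w(v)$.

**Learners.** An *adaptive learner* knows $(V,d,u,\hat y)$, queries labels one at a time, and outputs a labeling of $V$. A *single-shot learner* chooses a set $S$ before seeing any label, and then applies a *predictor* to $(S,y_S)$. All of these may be randomized. The *error* of a learner is the expected fraction of $V$ that it mislabels, maximized over $P\in\mathcal P$.

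In all upper bounds we fix $k\ge1$, $\alpha\in(0,1]$, and an adaptive learner $\mathcal A$ with $k$ queries and error at most $\alpha$. We put $J=\lfloor\log_2(1/\alpha)\rfloor+2$.

**Bayes error.** For a fixed $P\in\mathcal P$, let $e_S(v)$ be the least probability of error in predicting $y_v$ from $y_S$. It can only decrease as $S$ grows. By (1), the function $e_S$ is Lipschitz and
$$e_S(v)\le\min\{u(v),d(v,S)\}.\tag{2}$$
The *nearest-label predictor* satisfies this bound without knowing $P$. It outputs $\hat y_v$ if $u(v)\le d(v,S)$, and the nearest known label otherwise.

**Random partitions.** Let $\Lambda\ge1$ be such that, for every $\Delta>0$, there is a random partition of $V$ with two properties:

- any $v,v'$ are separated with probability at most $\Lambda d(v,v')/\Delta$;
- if $d(v,v')>\Delta$, they share a cell with probability at most $1/(16k)$.

Every metric has $\Lambda=O(\log n)$, even with cells of diameter at most $\Delta$ [Bar96].

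Euclidean metrics have $\Lambda=O(\sqrt{\log 2k})$, by projecting first as in [AI06]. Apply a matrix with independent $N(0,1/t)$ entries and $t=\lceil4\ln(16k)\rceil$ rows. No distance grows in expectation, and a given distance shrinks by half or more with probability at most $e^{-t/4}$. Then use the partitions of $\mathbb R^t$ from [CCG+98], which have diameter at most $\Delta/2$ and separate $x,x'$ with probability $O(\sqrt t)\|x-x'\|_2/\Delta$.

## 4 Uncertainty-Capped $k$-Center

We let the uncertainty cap the radius at which a point must be covered. For $\lambda>0$, define
$$r(v)=\min\Big\{u(v),\ \min_{1\le i\le n}\Big(d_i(v)+\frac\lambda i\Big)\Big\},\qquad \Phi=\sum_{v\in V}r(v).\tag{3}$$
Think of $\lambda$ as the price of a label. A point either trusts the seed model or shares one label with its $i$ nearest points.

The ratio $\Phi/\lambda$ is continuous in $\lambda$ and tends to $0$ as $\lambda\to\infty$. For small $\lambda$, it equals the number $n_0$ of distinct locations with $u>0$. If the budget parameter $s$ below is at least $n_0$, we label one point at each such location and make no errors. So assume $s<n_0$, in which case step 2 has a solution.

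> **Algorithm 1: uncertainty-capped $k$-center.**
> 1. **Input:** $V,d,u$ and a positive integer $s$.
> 2. Choose $\lambda$ with $\Phi=s\lambda$, and set $C=\emptyset$.
> 3. Scan $V$ in nondecreasing order of $r$. Add $v$ to $C$ if $\min\{u(v),d(v,C)\}>2r(v)$.
> 4. Draw $s$ points independently from the distribution $r/\Phi$.
> 5. Output the set $S$ consisting of $C$ and the drawn points.

**Theorem 1.** *Algorithm 1 selects at most $3s$ points.*

*(a) If $s\ge16kJ$, the nearest-label predictor has error at most $1156\,\Lambda\alpha$.*

*(b) If $s\ge16kJ\Lambda$, there is a predictor with error at most $3462\,\alpha$.*

*Proof.* We use three lemmas proved below. Lemma 1 gives $|C|\le2s$ and $\min\{u(v),d(v,C)\}\le2r(v)$ for all $v$. Lemma 3 gives $\Phi\le578\Lambda\alpha n$. This proves the size bound and (a).

For (b), fix $P\in\mathcal P$. By (2) we have $e_S\le2r$, so $e_S\le2\min\{e_S,r\}$. Lemma 5 then gives
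$$\mathbb E\sum_ve_S(v)\le2\Big(1153\,\alpha n+\frac{16kJ\Phi}{s}\Big)\le3462\,\alpha n.$$
Thus each $P$ has a predictor that meets the bound. The law of $S$ does not depend on $P$, there are finitely many deterministic predictors, and the expected loss is linear in $P$. By the minimax theorem, one randomized predictor meets the bound for all $P\in\mathcal P$. ∎

**Lemma 1.** *The function $r$ is Lipschitz, and $|B(v,r(v)/2)|\le2\lambda/r(v)$ whenever $r(v)>0$. Once $v$ has been scanned, $\min\{u(v),d(v,C)\}\le2r(v)$. The balls $B(c,r(c))$ for $c\in C$ are disjoint, and $r$ sums to at least $\lambda/2$ on each. In particular, $|C|\le2s$.*

*Proof.* The functions $u$ and $d_i$ are Lipschitz, hence so is $r$. For $i=|B(v,r(v)/2)|$, (3) gives $r(v)\le r(v)/2+\lambda/i$, which is the bound on the ball. The covering claim follows from step 3. If $c'$ is added after $c$, then $d(c,c')>2r(c')\ge r(c)+r(c')$, so their balls are disjoint.

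Consider the moment just before $c$ is added, and let $\psi=\min\{u,d(\cdot,C)\}$. This function is Lipschitz and $\psi(c)>2r(c)$. Hence $r(c)<u(c)$, so $r(c)=d_i(c)+\lambda/i$ for some $i$. It follows that $|B(c,r(c))|\ge i\ge\lambda/r(c)$.

If some $x$ in this ball had $r(x)<r(c)/2$, it would already have been scanned. Then $\psi(c)\le\psi(x)+r(c)<2r(c)$, a contradiction. So $r$ sums to at least $\lambda/2$ on the ball, and $|C|\le2\Phi/\lambda=2s$. ∎

Call $\rho$ a *scale function* if it is Lipschitz and $0\le\rho\le u$. Its *layers* are
$$V_j=\{v:\ 1<2^j\rho(v)\le2\},\qquad 0\le j<J.$$
A point in no layer has $\rho(v)\le2^{1-J}<\alpha$. The next lemma plants a separate binary learning problem in each layer. The problem in layer $j$ may vary $2^j$ times faster than (1) allows, because it is present only with probability of order $2^{-j}$.

**Lemma 2.** *Let $\beta\ge1$. For $0\le j<J$, let $z^j\in\{0,1\}^V$ be a random labeling with $\Pr[z^j_v\ne z^j_{v'}]\le\beta2^jd(v,v')$. To every scale function $\rho$ one can assign a function $a:V\to[0,1]$, depending continuously on $\rho$, such that:*

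*(i) $\sum_va(v)\le\alpha n$;*

*(ii) for each $j$, some adaptive learner makes at most $k$ queries to $z^j$ and errs at each $v\in V_j$ with probability at most $36\beta2^ja(v)$.*

*Proof.* Let $\varphi$ be the continuous function that is $0$ outside $(1/2,4)$, is $1$ on $[1,2]$, and is linear on the two remaining intervals. It is 2-Lipschitz. Put $\varphi_j(v)=\varphi(2^j\rho(v))$. For each $v$, at most three indices have $\varphi_j(v)>0$, and their values $2^{-j}$ sum to at most $4\rho(v)$.

Draw the following independently:

- the labelings $z^j$, and a labeling $b\sim P_0$;
- a uniform $\theta\in[0,1)$;
- an index $I$ that equals $j$ with probability $2^{-j}/(36\beta)$ and is otherwise undefined.

Set $\xi_v=z^I_v\,\mathbf 1[\theta<\varphi_I(v)]$, with $\xi=0$ if $I$ is undefined. Let $Q$ be the law of $y=b+\xi \pmod L$.

We check that $Q\in\mathcal P$. First, $\Pr[\xi_v=1]\le4\rho(v)/36\le u(v)/2$. Second,
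$$\Pr[\xi_v\ne\xi_{v'}\mid I=j]\le(2+\beta)2^jd(v,v')\le3\beta2^jd(v,v').$$
This probability is zero unless $\varphi_j(v)>0$ or $\varphi_j(v')>0$, which leaves at most six indices. Each contributes at most $d(v,v')/12$, so $\Pr[\xi_v\ne\xi_{v'}]\le d(v,v')/2$. Adding the bounds for $P_0$ gives (1).

Let $a(v)$ be the probability that $\mathcal A$ errs at $v$ under $Q$. Then (i) holds. The law $Q$ is continuous in $\rho$, and hence so is $a$.

For (ii), the learner draws $b$ and $\theta$ itself and simulates $\mathcal A$ conditioned on $I=j$. Each query to $y$ costs one query to $z^j$. It predicts $z^j_v=0$ exactly when $\mathcal A$ outputs $b_v$. On $V_j$ we have $y_v=b_v+z^j_v$, so it is correct whenever $\mathcal A$ is. Its error probability at $v$ is therefore at most $a(v)/\Pr[I=j]$. ∎

We first apply Lemma 2 to random partitions. This shows that the radii are small whenever a good adaptive learner exists.

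**Lemma 3.** *If $s\ge16kJ$, then $\Phi\le578\Lambda\alpha n$.*

*Proof.* Take $\rho=r$. To define $z^j$, draw a random partition with $\Delta=2^{-j-1}$ and give each cell an independent fair bit. Lemma 2 applies with $\beta=\Lambda$.

Let $n_j=|V_j|$. By Lemma 1, each $v\in V_j$ has at most $2^{j+1}\lambda$ points within distance $\Delta$. Hence
$$\mathbb E\sum_{\text{cells }X}|X\cap V_j|^2\le n_j\Big(2^{j+1}\lambda+\frac{n_j}{16k}\Big).$$
A learner queries at most $k$ cells. By Cauchy–Schwarz and Jensen's inequality, the expected number of points of $V_j$ in those cells is at most
$$\sqrt{2^{j+1}k\lambda n_j}+\frac{n_j}4\le\frac{n_j}2+2^{j+1}k\lambda.$$
Given the partition, the learner's coins and the answers, all other cells still have fair bits. So the learner makes at least $n_j/4-2^jk\lambda$ expected errors on $V_j$.

Since $r\le2^{1-j}$ on $V_j$, Lemma 2(ii) gives
$$\sum_{v\in V_j}r(v)\le288\Lambda\sum_{v\in V_j}a(v)+8k\lambda.$$
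Sum over $j$, and add at most $\alpha n$ for the points in no layer. We get $\Phi\le289\Lambda\alpha n+8kJ\lambda$. Finally, $8kJ\lambda\le s\lambda/2=\Phi/2$. ∎

The second application removes the factor $\Lambda$ from the error. Fix any $P\in\mathcal P$. For $T=2^j$, draw $y^1,\dots,y^T$ independently from $P$, together with an independent uniformly random function $h:\mathbb Z_L^T\to\{0,1\}$. Define
$$z^j_v=h(y^1_v,\dots,y^T_v).\tag{4}$$
By a union bound, Lemma 2 applies with $\beta=1$.

**Lemma 4.** *Let $\rho$ be a scale function, and let $a$ be given by Lemma 2 for the labelings (4). For every sequence $v_1,\dots,v_m\in V_j$ and all sets $S_t\supseteq\{v_1,\dots,v_{t-1}\}$,*
$$\sum_{t=1}^m\min\{1,2^je_{S_t}(v_t)\}\le576\cdot2^j\sum_{t=1}^ma(v_t)+16k.$$

*Proof.* Write $z=z^j$. We first claim that, for any fixed $S$ and $v$, every prediction of $z_v$ from $z_S$ errs with probability at least $\frac18\min\{1,Te_S(v)\}$.

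Reveal $h$ and $y^1_S,\dots,y^T_S$, which together determine $z_S$. Let $q$ be the conditional probability that $z_v=1$. For each $i$, draw a fresh $\tilde y^i$ from $P$ conditioned to agree with $y^i$ on $S$, and put $\tilde z_v=h(\tilde y^1_v,\dots,\tilde y^T_v)$. Given the revealed data, $z_v$ and $\tilde z_v$ are independent with the same law. So the error probability is at least
$$\mathbb E\min\{q,1-q\}\ge\mathbb E\,q(1-q)=\tfrac12\Pr[z_v\ne\tilde z_v].$$
Each $\tilde y^i_v$ is a randomized prediction of $y^i_v$ from $y^i_S$, so it is wrong with probability at least $e_S(v)$. The pairs $(y^i,\tilde y^i)$ are independent of each other and of $h$. Therefore
$$\Pr[z_v\ne\tilde z_v]\ge\tfrac12\big(1-(1-e_S(v))^T\big)\ge\tfrac14\min\{1,Te_S(v)\},$$
which proves the claim.

Now draw and fix the coins of the learner in Lemma 2(ii). It receives at most $k$ binary answers, so it has at most $2^k$ possible outputs. Use these as experts, and predict $z_{v_1},\dots,z_{v_m}$ in order by randomized weighted majority. With $N$ experts, the best of which makes $M$ mistakes, this algorithm makes at most $2M+2\log_2N$ expected mistakes [LW94].

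One expert is the learner's actual output on $z$. Averaging over $z$ and the coins, the expected number of mistakes is thus at most $72\cdot2^j\sum_ta(v_t)+2k$. On the other hand, the $t$-th prediction uses only $z_{S_t}$ and independent coins. Applying the claim to each prediction finishes the proof. ∎

**Lemma 5.** *Fix $P\in\mathcal P$. Let $S$ consist of any fixed set together with $m$ independent draws from $r/\Phi$. Then*
$$\mathbb E\sum_v\min\{e_S(v),r(v)\}\le1153\,\alpha n+\frac{16kJ\Phi}m.$$

*Proof.* Take $\rho=r$ in Lemma 4, and note that $a$ does not depend on the draws. Apply that lemma to the draws that land in $V_j$. For each of them, the set $S_t$ is the fixed set together with all earlier draws.

Take expectations. Each draw is independent of the earlier ones, and $e_{S_t}\ge e_S$. Since $1<2^jr\le2$ on $V_j$, we obtain
$$\frac m\Phi\sum_{v\in V_j}\mathbb E\min\{r(v),e_S(v)\}\le1152\,\frac m\Phi\sum_{v\in V_j}a(v)+16k.$$
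Multiply by $\Phi/m$ and sum over $j$. The points in no layer add at most $\alpha n$. ∎

Algorithm 1 does not need to know $k$, $\alpha$ or $\Lambda$. To obtain one ordering for all budgets, list its outputs for $s=1,2,4,\dots$, skipping repeats. Every prefix of length $m\ge6$ contains a complete output with $s>m/12$, and inherits its guarantee.

The guarantee also tolerates a wrong choice of scale. Suppose the true law $P$ satisfies (1) only with the right sides multiplied by $\kappa\ge1$. Then $\frac1{2\kappa}P+(1-\frac1{2\kappa})P_0\in\mathcal P$, so the error bounds grow by a factor of at most $2\kappa$.

## 5 A parallel algorithm

Step 3 of Algorithm 1 is sequential. Extra samples can replace it, after which no machine has to hold the selected set.

> **Algorithm 2: selection by independent sampling.**
> 1. **Input:** $V,d,u$ and positive integers $s,m$.
> 2. Choose $\lambda$ with $\Phi=s\lambda$, computing the radii in parallel.
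> 3. Output $2m$ independent draws from $r/\Phi$.

**Theorem 2.** *With $s=16kJ$ and $m=s\lceil\Lambda+2J\rceil$, the output of Algorithm 2 admits a predictor with error at most $5194\,\alpha$.*

*Proof.* Fix $P\in\mathcal P$, and let $C$ be the set that Algorithm 1 would build. If $u(v)>2r(v)$, then some $c\in C$ has $d(v,c)\le2r(v)$ and $r(c)\le r(v)$. By Lemma 1, the first $m$ draws miss $B(c,r(c))$ with probability at most $e^{-m/(2s)}\le\alpha$.

By (2), each $v$ therefore has $e_S(v)\le3r(v)$ except with probability $\alpha$. Condition on the first $m$ draws and apply Lemma 5 to the others. Together with Lemma 3, this gives
$$\mathbb E\sum_ve_S(v)\le\alpha n+3(1153+578)\alpha n=5194\,\alpha n.$$
The minimax theorem finishes the proof as before. ∎

**Complexity.** Sorting all distances takes $O(n^2\log n)$ time and splits evenly across machines. The equation $\Phi=s\lambda$ is piecewise linear in one variable, with $O(n^2)$ pieces. Step 3 of Algorithm 1 takes a further $O(ns)$ time.

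## 6 The value of adaptivity

We now set running time aside and ask how many labels a single shot needs. The factor $\Lambda$ disappears.

**Theorem 3.** *In every metric space, some single-shot learner with at most $32kJ$ labels has error at most $2305\,\alpha$.*

*Proof.* By the minimax theorem, it suffices to find for each $P\in\mathcal P$ a set $S$ with $|S|\le32kJ$ and $\sum_ve_S(v)\le2305\,\alpha n$.

For a scale function $\rho$, take $a$ from Lemma 4 and define
$$F(\rho)(v)=\min\Big\{u(v),\ \min_{x\in V}\big(\alpha+2304\,a(x)+d(v,x)\big)\Big\}.$$
The scale functions form a nonempty compact convex set, and $F$ maps it continuously to itself. By Brouwer's theorem, $F$ has a fixed point $\rho$. Taking $x=v$ gives $\rho\le\alpha+2304a$, so $\sum_v\rho(v)\le2305\,\alpha n$.

Call $x$ *tight* if $\rho(x)=\alpha+2304\,a(x)$. A tight point has $\rho(x)\ge\alpha$, so it lies in some layer $V_j$. It then satisfies $576\cdot2^ja(x)\le1/2$.

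Start with $S=\emptyset$. While some layer $V_j$ contains a tight $x$ with $e_S(x)>2^{-j}$, add $x$ to $S$. If $m$ points are added from $V_j$, Lemma 4 gives $m\le m/2+16k$. So the process stops with $|S|\le32kJ$, and then $e_S(x)\le\rho(x)$ for every tight $x$.

It remains to show that $e_S(v)\le\rho(v)$ for every $v$. If $\rho(v)=u(v)$, this follows from (2). Otherwise $\rho(v)=\alpha+2304\,a(x)+d(v,x)$ for some $x$. Since $\rho(x)\ge\rho(v)-d(v,x)$, the point $x$ is tight. Hence
$$e_S(v)\le e_S(x)+d(v,x)\le\rho(x)+d(v,x)=\rho(v).\qquad∎$$

The next theorem shows that the factor $J$ is necessary, whatever constant loss in error is allowed. Randomization is necessary as well.

**Theorem 4.** *For every $K\ge1$ there is $c>0$ with the following property. There are binary instances in $\ell_1$ on which $k$ adaptive queries give error at most $\alpha$, of each of two kinds.*

*(a) The value $\alpha$ is arbitrarily small, and every single-shot learner with at most $ck\log(1/\alpha)$ labels has error at least $K\alpha$.*

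*(b) The value $k$ is arbitrarily large, $\alpha$ depends only on $K$, and every single-shot learner with a deterministic set of at most $\exp(e^{ck})$ points has error at least $K\alpha$.*

*Proof.* Put $\eta=1/(96K)$, $t=\lceil2^{1/\eta}\ln(1/\eta)\rceil$ and $R=\lceil2t/\eta\rceil$. Take integers $G\ge1$ and $\ell\ge\max\{G,2\}$, and let $D=2^\ell$.

The pool has groups $g=1,\dots,G$. Group $g$ has $R^g$ copies of each $x\in\{0,1\}^D$, with
$$d(x,x')=R^{-g}\|x-x'\|_1/D,\qquad u=R^{-g},\qquad \hat y=0.$$
An extra coordinate puts different groups at distance at least $1$. The all-zero labeling serves as $P_0$. We count errors in units of $2^D$ points, so group $g$ has size $R^g$.

Under any $P\in\mathcal P$, copies share a label, so group $g$ is labeled by a Boolean function $f_g$. Let $\mu(f)$ be the mean of $f$, and let $I(f)=\sum_i\Pr_x[f(x)\ne f(x\oplus e_i)]$. By (1), both $\mathbb E\mu(f_g)$ and $\mathbb EI(f_g)$ are at most $R^{-g}$. We use two known facts:

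- $I(f)\ge2\mu\log_2(1/\mu)$ when $\mu=\mu(f)\le1/2$ [OD14, Theorem 2.39];
- for every $\epsilon>0$, the function $f$ differs on at most an $\epsilon$ fraction of the cube from a function of $2^{O(I(f)/\epsilon)}$ coordinates [Fri98].

*The adaptive learner.* Query $t$ uniform points in each group, and flag a group if a $1$ appears. Let $g^*$ be the largest flagged index, if there is one. Predict $0$ outside group $g^*$.

Put $\epsilon=\eta/t$, and let $M$ be the number of coordinates that suffices in the second fact when $I(f)\le1/\eta$. In group $g^*$, minimize the error on a fresh uniform sample over all functions of at most $M$ coordinates. The logarithm of their number is $O_K(\ell)$. So $O_K(\ell)$ samples give an expected error fraction of at most $2\epsilon$ if $I(f)\le1/\eta$, and thus at most $2\epsilon+\eta I(f)$ for every $f$. In total, $k=C_K\ell$ queries suffice for a constant $C_K$.

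We charge three kinds of expected error to each group $g$.

1. *Group $g$ is not flagged.* We have $\mu(1-\mu)^t\le\eta(I+\mu)$. This follows from the first fact if $\mu\le2^{-1/\eta}$, and from the choice of $t$ otherwise. The charge is at most $2\eta$.
2. *Errors in lower groups when $g=g^*$.* Group $g$ is flagged with probability at most $tR^{-g}$, and the lower groups have total size at most $2R^{g-1}$. The charge is at most $\eta$.
3. *Errors in group $g$ when $g=g^*$.* The charge is at most $R^g(2\epsilon tR^{-g}+\eta R^{-g})=3\eta$.

The total is at most $6\eta G=G/(16K)$. We may thus take $\alpha=G/(16K\sum_gR^g)$. It tends to $0$ as $G$ grows, and $\log(1/\alpha)=O_K(G)$. It remains to force $G/16$ errors.

*Part (a).* Independently for each $g$, make group $g$ active with probability $R^{-g}$. An active group has $f_g(x)=x_i$ for a uniform coordinate $i$, and an inactive group has $f_g=0$. This law is in $\mathcal P$. Tell the learner which groups are active.

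If $|S|\le G(\ell-1)/2$, then at least half of the groups contain at most $\ell-1$ points of $S$. If such a group is active, its labels only locate $i$ in a partition of the coordinates into at most $D/2$ classes. A uniform $i'$ from the class of $i$ equals $i$ with probability at most $1/2$. So $x_i\ne x_{i'}$ with probability at least $1/4$ for uniform $x$. As in Lemma 4, the Bayes error is at least half of this.

Each such group therefore contributes at least $1/8$, for a total of at least $G/16$. Finally, $G(\ell-1)/2\ge ck\log(1/\alpha)$ for small enough $c$.

*Part (b).* Take $G=1$ and a fixed nonempty $S$ with $|S|\le e^{D/8}/2$. Let $y_v=\mathbf 1[\tau<d(v,S)/2]$ with $\tau$ uniform in $[0,1]$. This law is in $\mathcal P$ and vanishes on $S$, so $e_S(v)=d(v,S)/2$. By Hoeffding's inequality, at least half of the pool has $d(v,S)\ge1/(4R)$. This gives at least $1/16$ errors. For small $c$ and large $\ell$, we have $e^{D/8}/2\ge\exp(e^{ck})$. ∎

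**Baselines.** The usual rules already fail on a small example. Fix positive integers $K,m$, and let $\hat y=0$. The pool has three parts:

- a set $X$ of $4K(m+1)$ coincident points with $u=1/2$;
- a set $Y$ of $m+1$ points with $u=1$, each at distance $2$ from all other points;
- a set $Z$ of coincident points with $u=0$, at distance $1$ from $X$, which brings the total to $n=8m|X|$.

One query in $X$ gives error at most $\alpha=|Y|/n=1/(32Km)$. The metric is Euclidean, so Algorithm 1 reaches error $O(\alpha)$ with $O(\log(1/\alpha))$ labels.

Now give each baseline $m=1/(32K\alpha)$ labels. Margin sampling stays in $Y$. Every set of $m$ points has covering radius $2$, so every minimizer of the radius plus a positive multiple of the total margin [RAK23] also lies in $Y$. Farthest-first traversal from a random point starts in $Z$ with probability at least $3/4$, and then takes only points of $Y$. A uniform sample meets $X$ with probability at most $1/8$.

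So the union of all four sets misses $X$ with probability at least $1/2$. If $X$ carries one fair bit and all other labels are $0$, the error is at least $|X|/(4n)=K\alpha$.

## 7 Discussion

Under (1), margin and coverage combine well through a minimum: a point matters in proportion to the smaller of its uncertainty and its local covering radius. A subset chosen once in this way competes with every adaptive learner, and adaptivity saves a factor of $\Theta(\log(1/\alpha))$ in labels in the worst case.

The comparison holds separately for each pool, embedding and seed model, but it is worst-case over label laws. It cannot hold law by law, since binary search learns a single random threshold exponentially faster than any fixed subset. Our constants are large and unoptimized, and we report no experiments.

Selection by Algorithms 1 and 2 is efficient, and so is prediction with error $O(\Lambda\alpha)$. The predictors with error $O(\alpha)$ come from the minimax theorem and need not be efficient. It remains open whether they can be made so, and whether the label bound of Theorem 3 can be met in polynomial time.
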